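# Finite determinacy of the limiting eigenvectors of radial kernel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flat limit, the eigenvectors of a radial kernel matrix can be computed from a few Taylor coefficients of the kernel, provided that certain Schur complements have simple eigenvalues. We ask whether finitely many coefficients always suffice. For kernels $\psi$ that are analytic at $0$ and strictly positive definite in every dimension, we prove that they suffice on every finite node set if and only if the dilates $\psi(rs)$, $r>0$, are algebraically independent. The Gaussian and half-integer Matérn kernels fail this test, and $(1+s^2)^{-\beta}$ passes it exactly when $\beta$ is irrational. When the test fails, there is a single node set, in a dimension depending on $\psi$, on which perturbations of arbitrarily high order steer a simple eigenvector to every direction but one of a fixed plane. The perturbed kernels remain positive definite in that dimension.

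We also construct a $C^\infty$ kernel, strictly positive definite in every dimension, and a node set on which a simple eigenvector has no flat limit. Finally, we show that finitely many coefficients do not suffice for the Gaussian on a grid of 27 nodes in $\mathbb R^3$, nor for a compactly supported kernel on 12 nodes in the plane.

**Key words.** kernel matrices, flat limit, eigenvectors, matrix perturbations, radial basis functions, algebraic independence

**MSC codes.** 15A18, 42A82, 47A55, 65F15

## 1. Introduction

Kernel methods in approximation and statistics work with matrices of the form
$$\mathbf K_\psi(\varepsilon)=\big[\psi(\varepsilon\|x_i-x_j\|)\big]_{i,j=1}^n ,\tag{1.1}$$
where $x_1,\dots,x_n\in\mathbb R^d$ are distinct nodes and $\psi$ is a radial basis function. In the *flat limit* $\varepsilon\to0$ [7], the matrix tends to one of rank one, so its eigenvectors pose a highly degenerate perturbation problem.

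Usevich and Barthelmé [12] solved this problem at leading order. Their *Asymptotic Spectral Equivalent* (ASE) is a sum of terms $\varepsilon^{\alpha_i}\mathbf Q_i\mathbf S_i\mathbf Q_i^{\mathsf T}$. The $\mathbf Q_i$ come from discrete orthogonal polynomials, and the Schur complements $\mathbf S_i$ involve finitely many Taylor coefficients of $\psi$. If every $\mathbf S_i$ has simple eigenvalues, the ASE gives all the limiting eigenvectors. Two improvements are suggested in [12]. One is to resolve the repeated eigenvalues of $\mathbf S_i$ by expanding to higher orders (§3.1 there). The other is to replace analyticity by the existence of an asymptotic series (§8 there).

It is tempting to expect that, once the nodes are fixed, some finite order of expansion will be enough. Multiple eigenvalues caused by a symmetry of the nodes are harmless, because all radial kernels share them, and one might expect all other coincidences to break at a bounded order. This expectation is false for the most common kernels. Identities such as $\psi(2s)=\psi(s)^4$, satisfied by the Gaussian, can produce multiple eigenvalues that nearby kernels do not share.

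We call $\psi$ *finitely determined* on a node set if all the kernels that match it to a high enough order have a limiting eigenbasis in common (Definition 2.1). Our results are the following.

1. A kernel that is analytic at $0$ and strictly positive definite in every dimension is finitely determined on all node sets if and only if its dilates are algebraically independent (Theorem 3.1). In the independent case, the order needed is bounded in terms of $\psi$ and $n$. In the dependent case, there is one node set on which, for every $N$, two kernels that agree to order $N$ have simple eigenvectors with limits $45^\circ$ apart. No formula in finitely many Taylor coefficients can give the limiting eigenvectors on that node set.
2. For individual eigenvectors, analyticity cannot be weakened to smoothness. There is a $C^\infty$ kernel, strictly positive definite in every dimension, and a node set on which a simple eigenvector rotates forever as $\varepsilon\to0$ (Theorem 6.1).
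3. The node sets in these two results lie in high dimension. Finite determinacy also fails for the Gaussian on $\{0,1,3\}^3$, and for the kernel $(1-s)_+^2$ on twelve nodes in the plane (Theorem 7.1).

The first two results rest on a construction (Theorem 4.1) that turns a quotient of polynomials in differences of kernel values into the slope of an eigenvector.

**Relation to previous works.** The orders of the eigenvalues of (1.1) were found by Schaback [9] and Wathen and Zhu [14]; Diab and Batenkov [6] treat arbitrary node geometries. Leading coefficients and group projectors were obtained in [2], and the ASE in [12]. These works concern leading terms, and their results are consistent with ours. We know of no earlier study of finite determinacy for kernel matrices. Multiplicities due to symmetry are discussed for distance matrices in [3].

For general smooth symmetric matrices, Rellich's example shows that eigenvectors may fail to converge [8, II.5.3]. They behave well when distinct eigenvalues have finite order of contact [1], and the positive half of Theorem 3.1 uses that mechanism. The difficulty in the negative results is that the entries of (1.1) are not free: they are values of one positive definite function at the distances of one Euclidean configuration. The encoding of a polynomial by a sparse linear system follows an idea of Valiant [13]. The smooth kernel is built from Stieltjes' indeterminate moment problem for the lognormal law [11].

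Section 2 sets up notation. Section 3 states the criterion and proves its positive half. Section 4 gives the main construction, and section 5 uses it to prove the negative half. Smooth kernels are treated in section 6, and low dimensions in section 7.

## 2. Limiting eigenvectors and related tools

### 2.1. Notation and assumptions

A function $\varphi$ on $[0,\infty)$ is *analytic at $0$* if it equals a convergent power series $\sum_k\varphi_ks^k$ on some interval $[0,\delta)$. Odd powers are allowed, as in [12]. The *valuation* of a series is the degree of its first non-zero term. We call $\varphi$ *admissible in $\mathbb R^d$* if it is continuous, analytic at $0$, and $\varphi(\|x-y\|)$ is strictly positive definite on $\mathbb R^d$.

Let $\mathcal S$ be the class of kernels admissible in every dimension. By Schoenberg's theorem [10], [15, Ch. 7], these are the non-constant functions, analytic at $0$, of the form
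$$\psi(s)=\int_{[0,\infty)}e^{-as^2}\,d\mu(a),\tag{2.1}$$
with $\mu$ a finite positive measure. Such a function is bounded, non-constant and real-analytic on $(0,\infty)$. Its Taylor series at $0$ therefore has infinitely many non-zero terms.

Given a set $\mathcal X$ of $n\ge2$ nodes, let $\rho_1,\dots,\rho_m$ be the distinct non-zero distances between them. Let $\mathbf E_a$ be the $0/1$ matrix that marks the pairs at distance $\rho_a$. Then
$$\mathbf K_\varphi(\varepsilon)=\varphi(0)\mathbf I+\sum_{a=1}^m\varphi(\rho_a\varepsilon)\mathbf E_a .\tag{2.2}$$

We use one indeterminate $y_r$ for each radius $r>0$. If $P$ is a polynomial in finitely many of them, $P[\varphi](\varepsilon)$ denotes its value at $y_r=\varphi(r\varepsilon)$. The dilates of $\psi$ are *algebraically independent* if $P[\psi]$ is a non-zero power series for every non-zero real polynomial $P$.

### 2.2. Finite determinacy

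Let $\varphi$ be analytic at $0$. By Rellich's theorem [8, II.6], for small $\varepsilon>0$ we have
$$\mathbf K_\varphi(\varepsilon)=\sum_i\lambda_i(\varepsilon)\boldsymbol\Pi_i(\varepsilon),$$
where the eigenvalues $\lambda_i$ are distinct, and both they and the orthogonal projectors $\boldsymbol\Pi_i$ are analytic at $0$. The $\boldsymbol\Pi_i(0)$ are the *limiting eigenprojectors*. A *limiting eigenbasis* is an orthonormal basis that diagonalises all of them.

**Definition 2.1.** Let $\psi$ be admissible in $\mathbb R^d$ and let $\mathcal X\subset\mathbb R^d$. We say that $\psi$ is *finitely determined on $\mathcal X$* if, for some $N$, one orthonormal basis is a limiting eigenbasis of $\mathbf K_\varphi$ for every $\varphi$ admissible in $\mathbb R^d$ with $\varphi-\psi=O(s^N)$.

The definition does not ask for the basis to be unique, so multiplicities that are common to all radial kernels are not an obstacle in themselves.

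### 2.3. Perturbations that stay positive definite

By Bochner's theorem, an admissible kernel is the Fourier transform of a positive measure $\nu$ on $\mathbb R^d$. We use the following condition.

**(A)** On some annulus $A=\{\alpha<\|\omega\|<\beta\}$, the measure $\nu$ dominates a positive multiple of Lebesgue measure.

Every $\psi\in\mathcal S$ satisfies (A) in every dimension, because in (2.1) we have $\mu((0,\infty))>0$ and Gaussians have positive Fourier transforms. So does every compactly supported admissible kernel, whose Fourier transform is continuous, radial, non-negative and not identically zero.

**Lemma 2.2.** *Let $\psi$ be admissible in $\mathbb R^d$ and satisfy (A). For every even polynomial $q$ and integer $M\ge1$, there is an even entire function $g=q+O(s^M)$ such that $\psi+\eta g$ is admissible in $\mathbb R^d$ for all small $|\eta|$.*

*Proof.* For a real polynomial $u$ of degree less than $M$, define $g$ by
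$$g(\|x\|)=\int_A\cos(\omega\cdot x)\,u(\|\omega\|^2)\,d\omega .$$
The coefficient of $s^{2k}$ in $g$ is a non-zero constant times $\int_A\|\omega\|^{2k}u(\|\omega\|^2)\,d\omega$. The Gram matrix of the functions $\|\omega\|^{2k}$, $0\le k<M$, is invertible, so we may prescribe these $M$ coefficients. For small $|\eta|$, the spectral measure of $\psi+\eta g$ is positive and still satisfies (A). This implies strict positive definiteness. ∎

## 3. A criterion for finite determinacy

### 3.1. Statement and examples

**Theorem 3.1.** *Let $\psi\in\mathcal S$.*

1. *Suppose that the dilates of $\psi$ are algebraically independent. For every $n$ there is an $N$ with the following property. On any $n$ nodes in any dimension, and for any function $\varphi$ with $\varphi-\psi=O(s^N)$, the eigenprojectors of $\mathbf K_\varphi(\varepsilon)$ converge to the limiting eigenprojectors of $\mathbf K_\psi$.*
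2. *Suppose that they are dependent. Then there are an integer $n$, a set $\mathcal X$ of $n$ nodes in $\mathbb R^n$, and non-zero orthogonal vectors $v_1,v_2$ with the following property. For every $N$ and every $F\in\mathbb R$, there is a kernel $\varphi$, admissible in $\mathbb R^n$, with $\varphi-\psi=O(s^N)$, such that $\mathbf K_\varphi(\varepsilon)$ has a simple eigenvalue for small $\varepsilon>0$ whose eigenline tends to the span of $v_1-Fv_2$.*

*Hence $\psi$ is finitely determined on every node set if and only if its dilates are algebraically independent.*

The last assertion follows from the other two. Indeed, the limiting eigenline of a simple eigenvalue contains a vector of every limiting eigenbasis, and two lines at $45^\circ$ cannot both do so for the same basis. Part 1 is proved in section 3.2 and part 2 in section 5.

**Corollary 3.2.** *For the Gaussian, and for each half-integer Matérn kernel, there is a node set on which the kernel is not finitely determined. For $\beta>0$, the kernel $(1+s^2)^{-\beta}$ is finitely determined on every node set if and only if $\beta$ is irrational.*

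*Proof.* All these kernels belong to $\mathcal S$. The Gaussian satisfies $\psi(2s)=\psi(s)^4$. A half-integer Matérn kernel is a polynomial times $e^{-s}$. Its dilates by $1,2,3$ lie in the field $\mathbb R(s,e^{-s})$, of transcendence degree two, so they are dependent. For rational $\beta$, all the dilates of $(1+s^2)^{-\beta}$ are algebraic over $\mathbb R(s)$, so any two are dependent.

Now let $\beta$ be irrational, and suppose that a polynomial $P$ vanishes on the functions $(1+r_a^2t)^{-\beta}$, $a=1,\dots,m$, with distinct $r_a>0$. Analytic continuation around $t=-r_a^{-2}$ multiplies the $a$-th function by $\zeta=e^{-2\pi i\beta}$ and leaves the others unchanged. Evaluating at $t=0$ gives $P(\zeta^{k_1},\dots,\zeta^{k_m})=0$ for all integers $k_a$. Since $\zeta$ is not a root of unity, $P$ vanishes on a product of infinite sets. Hence $P=0$. ∎

In particular, the inverse quadratic ($\beta=1$) and the inverse multiquadric ($\beta=1/2$) both fall under part 2 of the theorem.

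### 3.2. Proof of Theorem 3.1, part 1

Fix the matrices $\mathbf E_1,\dots,\mathbf E_m$ of a node set, and put $\mathbf L(y)=\sum_ay_a\mathbf E_a$ for $y\in\mathbb R^m$. Let $p$ be the largest number of distinct eigenvalues of $\mathbf L(y)$ as $y$ varies, and define
$$\delta(y)=\det\big[\operatorname{tr}\mathbf L(y)^{i+j}\big]_{i,j=0}^{p-1}.$$
This Hankel matrix factors through the Vandermonde matrix of the distinct eigenvalues. Thus $\delta(y)=0$ if there are fewer than $p$ of them. If there are $p$, with values $\lambda_i$ and multiplicities $n_i$, then
$$\delta(y)=\prod_in_i\prod_{i<j}(\lambda_i-\lambda_j)^2 .\tag{3.1}$$
In particular, $\delta$ is a non-zero polynomial. Expand
$$\delta\big(\psi(\rho_1\varepsilon),\dots,\psi(\rho_m\varepsilon)\big)=\sum_kc_k(\rho)\,\varepsilon^k ,\tag{3.2}$$
where each $c_k$ is a polynomial in $\rho=(\rho_1,\dots,\rho_m)$.

By algebraic independence, the $c_k$ have no common zero with distinct positive coordinates. By Hilbert's basis theorem, the ideal that they generate is already generated by $c_0,\dots,c_{k_0}$ for some $k_0$. So (3.2) has valuation at most $k_0$ for every node set with the given matrices $\mathbf E_a$. For a given $n$ there are finitely many families $(\mathbf E_a)$, so we can take $k_0$ to depend only on $n$ and $\psi$.

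The eigenvalues of $\mathbf K_\psi(\varepsilon)$ are bounded. By (2.2) and (3.1), for small $\varepsilon>0$ there are $p$ distinct ones, and their gaps are at least $c\,\varepsilon^{k_0/2}$ for some $c>0$. Take $N=k_0+1$. Then $\mathbf K_\varphi-\mathbf K_\psi=O(\varepsilon^N)$ is negligible compared with the gaps. The spectrum of $\mathbf K_\varphi$ therefore splits into $p$ clusters, and the projector of each cluster differs by $o(1)$ from the corresponding eigenprojector of $\mathbf K_\psi$ [4]. By (2.2), $\mathbf K_\varphi$ has at most $p$ distinct eigenvalues, so each cluster is a single eigenvalue. ∎

## 4. Node sets that evaluate polynomials

### 4.1. Eigenvectors with a prescribed slope

A polynomial in the $y_r$ is *balanced of degree $k$* if it has integer coefficients, is homogeneous of degree $k$, and is unchanged when the same constant is added to all its variables. Integer forms in the differences $y_r-y_{r'}$ are balanced. So are products and partial derivatives of balanced polynomials.

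**Theorem 4.1.** *Let $P_1,P_2$ be balanced of the same degree $k\ge1$, and let $\kappa\ge1$ be an integer. There are an integer $n$, a set of $n$ nodes in $\mathbb R^n$, a number $R>0$ and non-zero orthogonal vectors $v_1,v_2$ with the following property. Let $\varphi$ be any function such that*
$$\varphi(s)=\varphi(0)+\varphi_\kappa s^\kappa+o(s^\kappa),\qquad\varphi(0)\,\varphi_\kappa\neq0 .$$
*For every small enough $\varepsilon>0$ at which $P_1[\varphi]$ and $P_2[\varphi]$ are not both zero, $\varphi(0)-\varphi(R\varepsilon)$ is a simple eigenvalue of $\mathbf K_\varphi(\varepsilon)$, with eigenvector*
$$P_2[\varphi](\varepsilon)\,\big(v_1+o(1)\big)-P_1[\varphi](\varepsilon)\,\big(v_2+o(1)\big).\tag{4.1}$$

**Example 4.2.** The polynomial
$$P_1=(y_1-y_{\sqrt2})(y_{\sqrt3}-y_2)-(y_{\sqrt2}-y_{\sqrt3})^2$$
vanishes on the Gaussian. Let $P_2$ be the same polynomial with all radii doubled, so that $P_2[\varphi](\varepsilon)=P_1[\varphi](2\varepsilon)$. If $\varphi$ is an analytic perturbation of the Gaussian with $\kappa=2$, and $P_1[\varphi]$ has finite valuation $M$, then the eigenline tends to the span of $2^Mv_1-v_2$. The limiting eigenvector thus records the order at which the identity breaks, however high that order is.

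### 4.2. Proof of Theorem 4.1

**Step 1: a linear system.** Write
$$P_i=\sum_{t\in T_i}\sigma_t\,y_{r(t,1)}\cdots y_{r(t,k)},\qquad\sigma_t=\pm1,$$
where monomials are repeated as needed and $T_1,T_2$ are disjoint. Attach a parameter $\xi_r$ to each radius that occurs.

For $i=1,2$, the $i$-th group of unknowns consists of $s_i^+$, $s_i^-$, $e_i$, and $w_{t,l}$ for $t\in T_i$, $0\le l\le k$. We impose the equations
$$\begin{aligned}
s_i^++s_i^-&=0,\\
w_{t,0}+s_i^{-\sigma_t}&=0&&(t\in T_i),\\
w_{t,l}+\xi_{r(t,l)}\,w_{t,l-1}&=0&&(t\in T_i,\ 1\le l\le k),\\
\text{sum of all the unknowns of group }i&=0,
\end{aligned}\tag{4.2}$$
where $s_i^{-\sigma_t}$ means $s_i^-$ if $\sigma_t=1$ and $s_i^+$ otherwise. One further equation links the two groups:
$$\sum_{t\in T_1\cup T_2}w_{t,k}=0 .\tag{4.3}$$
Let $\mathbf B$ be the matrix of the whole system. It has one row fewer than it has columns. Its entries are $0$, $1$ or a parameter $\xi_r$, and *each row and each column contains at most one parameter*.

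Given $s_i^+$, the equations (4.2) determine the other unknowns of group $i$ one after another, the last equation giving $e_i$. The solution is $s_i^+\,v_i(\xi)$, where the vector $v_i(\xi)$ is polynomial in $\xi$, is supported on group $i$, and has an entry equal to $1$. We find
$$w_{t,k}=(-1)^k\sigma_t\,\xi_{r(t,1)}\cdots\xi_{r(t,k)}\,s_i^+ ,$$
so (4.3) becomes $P_1(\xi)s_1^++P_2(\xi)s_2^+=0$. If $P_1(\xi)$ and $P_2(\xi)$ are not both zero, then
$$\ker\mathbf B=\operatorname{span}\{P_2(\xi)v_1(\xi)-P_1(\xi)v_2(\xi)\},\qquad\ker\mathbf B^{\mathsf T}=\{0\}.\tag{4.4}$$

**Step 2: the nodes.** We use one node for each unknown and one for each equation; let $n$ be their total number. Choose $R$ larger than all the radii that occur, and let $r_{\min}$ be the smallest of these radii. Choose $R'>R$ with $R'^2-R^2<r_{\min}^2/n$. Prescribe the distances $d_{ij}$ as follows:

- an equation and an unknown are at distance $r$ if the corresponding entry of $\mathbf B$ is the parameter $\xi_r$;
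- they are at distance $R'$ if that entry is $1$;
- all other pairs of distinct nodes are at distance $R$.

To realise these distances, let $\mathbf G=[R^2-d_{ij}^2]$, with $d_{ii}=0$. The pairs of the first kind are disjoint. If we omit the entries $R^2-R'^2$, the matrix $\mathbf G$ is therefore block diagonal, with blocks of size one or two and eigenvalues $R^2$ and $R^2\pm(R^2-r^2)$. All these eigenvalues are at least $r_{\min}^2$. The omitted part has norm at most $n(R'^2-R^2)<r_{\min}^2$, so $\mathbf G$ is positive definite. Vectors $x_i\in\mathbb R^n$ with Gram matrix $\mathbf G/2$ then satisfy $\|x_i-x_j\|^2=R^2-G_{ij}=d_{ij}^2$.

**Step 3: the eigenvector.** Put
$$b=\varphi(R\varepsilon),\qquad z=\varphi(R'\varepsilon)-b,\qquad\xi_r=\frac{\varphi(r\varepsilon)-b}{z},\qquad\lambda=\varphi(0)-b .$$
For small $\varepsilon>0$ we have $z\ne0$ and $z+4b\neq0$. Since $P_i$ is balanced, $P_i(\xi)=z^{-k}P_i[\varphi](\varepsilon)$, so (4.4) applies. Listing the unknowns first, we have
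$$\mathbf K_\varphi(\varepsilon)-\lambda\mathbf I=b\,\mathbf 1\mathbf 1^{\mathsf T}+z\begin{pmatrix}0&\mathbf B^{\mathsf T}\\ \mathbf B&0\end{pmatrix}.\tag{4.5}$$

Let $f$ be the indicator vector of the two "sum" equations in (4.2), so that $\mathbf B^{\mathsf T}f=\mathbf 1$. Suppose that $(u,u')$ is a null vector of (4.5), and put $c=b(\mathbf 1^{\mathsf T}u+\mathbf 1^{\mathsf T}u')$. Then
$$z\,\mathbf B^{\mathsf T}u'=-c\,\mathbf 1,\qquad z\,\mathbf Bu=-c\,\mathbf 1 .$$
Since $\mathbf B^{\mathsf T}$ is injective, the first equation gives $u'=-(c/z)f$, and hence $\mathbf 1^{\mathsf T}u'=-2c/z$. The second gives $\mathbf 1^{\mathsf T}u=f^{\mathsf T}\mathbf Bu=-2c/z$. Substituting into the definition of $c$, we obtain $c(z+4b)=0$. Thus $c=0$, $u'=0$ and $\mathbf Bu=0$.

Conversely, $\mathbf Bu=0$ implies $\mathbf 1^{\mathsf T}u=0$, so $(u,0)$ is a null vector of (4.5). By (4.4), the eigenvalue $\lambda$ is simple. Finally,
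$$\xi_r\longrightarrow\bar\xi_r=\frac{r^\kappa-R^\kappa}{R'^\kappa-R^\kappa}\qquad(\varepsilon\to0),$$
and this limit does not depend on $\varphi$. The vectors $v_i=(v_i(\bar\xi),0)$ are non-zero and have disjoint supports, and (4.1) follows. ∎

## 5. Kernels with dependent dilates

We now prove part 2 of Theorem 3.1. The first step puts an arbitrary relation between dilates in the form that Theorem 4.1 requires.

### 5.1. Balanced relations

**Lemma 5.1.** *If $\psi\in\mathcal S$ has algebraically dependent dilates, there is a balanced polynomial $P$ such that $P[\psi]=0$ and $(\partial P/\partial y_r)[\psi]\ne0$ for some $r$.*

*Proof.* Let $Q$ be a non-zero real polynomial in $k$ variables with $Q[\psi]=0$. Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field $\mathbb F$ generated by its coefficients. Multiplying all the radii in $Q$ by a positive constant gives another relation. Choose $\tau+3$ constants for which the resulting sets of radii are disjoint, and call all these radii $r_0,\dots,r_m$, so that $m+1=(\tau+3)k$.

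We work in the field of fractions of the convergent power series. The subfield generated by $\mathbb F$ and the dilates $\psi^{(a)}(s)=\psi(r_as)$ has transcendence degree over $\mathbb Q$ at most
$$\tau+(\tau+3)(k-1)=m-2 .$$
Since $\psi$ is not constant, $\psi^{(1)}\ne\psi^{(0)}$. The $m-1$ quotients
$$\frac{\psi^{(a)}-\psi^{(0)}}{\psi^{(1)}-\psi^{(0)}},\qquad a=2,\dots,m,$$
must then be algebraically dependent over $\mathbb Q$. Clearing denominators gives a non-zero balanced polynomial that vanishes on $\psi$.

Let $P$ be such a polynomial of least degree. This degree is positive, so $P$ has a non-zero partial derivative. That derivative is balanced and has smaller degree, so it does not vanish on $\psi$. ∎

### 5.2. Proof of Theorem 3.1, part 2

The polynomials of Example 4.2 detect only a valuation. To reach every slope, we choose $P_1,P_2$ so that their quotient extracts a higher coefficient of $P[\varphi]$, where $P$ is given by Lemma 5.1.

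**Step 1: the two polynomials.** Let $\kappa<\kappa+j$ be the first two positive exponents that occur in the Taylor series of $\psi$. We only consider kernels $\varphi$ that agree with $\psi$ through order $\kappa+j$. Put
$$H_2=y_2-y_1,\qquad H_1=y_4-y_2-2^\kappa H_2 .$$
The coefficients of $\varepsilon^k$ in $H_2[\varphi]$ and $H_1[\varphi]$ are $\varphi_k(2^k-1)$ and $\varphi_k(2^k-1)(2^k-2^\kappa)$, respectively. Hence
$$H_1[\varphi]/H_2[\varphi]=h_0\,\varepsilon^j+O(\varepsilon^{j+1}),\tag{5.1}$$
where $h_0\ne0$ depends only on $\psi$. Define integers $e_l$ by
$$e(x)=\sum_le_lx^l=(x-1)^2\prod_{i=1}^{2j-1}(x-2^i).$$
Let $P^{(l)}$ be $P$ with all radii multiplied by $2^l$, and set
$$A_+=\prod_{e_l>0}\big(P^{(l)}\big)^{e_l},\qquad A_-=\prod_{e_l<0}\big(P^{(l)}\big)^{-e_l},$$
$$P_1=H_2^2\,(A_+-A_-),\qquad P_2=H_1^2\,A_- .$$
Since $e(1)=0$, the polynomials $P_1$ and $P_2$ are balanced of the same degree. Take the nodes and the vectors $v_1,v_2$ that Theorem 4.1 provides for $P_1,P_2,\kappa$. They depend only on $\psi$.

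**Step 2: the slope.** Suppose that $P[\varphi]$ is not the zero series, and write
$$P[\varphi](\varepsilon)=c\,\varepsilon^{J}\exp(b_1\varepsilon+b_2\varepsilon^2+\cdots),\qquad c\ne0 .$$
The identities $e(1)=e'(1)=0$ eliminate $c$ and $J$ from the following quotient, and the other roots of $e$ eliminate $b_1,\dots,b_{2j-1}$:
$$\frac{A_+[\varphi]}{A_-[\varphi]}=\exp\Big(\sum_{i\ge1}e(2^i)\,b_i\,\varepsilon^i\Big)=1+e(4^j)\,b_{2j}\,\varepsilon^{2j}+O(\varepsilon^{2j+1}).$$
Together with (5.1), this shows that $P_2[\varphi](\varepsilon)\neq0$ for small $\varepsilon>0$, and that
$$\lim_{\varepsilon\to0}\frac{P_1[\varphi](\varepsilon)}{P_2[\varphi](\varepsilon)}=\frac{e(4^j)}{h_0^2}\,b_{2j},\qquad e(4^j)\ne0 .\tag{5.2}$$
By (4.1), the eigenline tends to the span of $v_1-Fv_2$, where $F$ is the limit (5.2). It remains to show that perturbations of arbitrarily high order can give $b_{2j}$ any real value.

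**Step 3: the perturbation.** Put $G_r=(\partial P/\partial y_r)[\psi]$. Let $\gamma$ be the least valuation of these series, which is finite by Lemma 5.1, and let $\bar G_r$ be the coefficient of $\varepsilon^\gamma$ in $G_r$. Define
$$L(M)=\sum_r\bar G_r\,r^M .$$
The largest radius with $\bar G_r\ne0$ dominates this sum, so $L(M)\ne0$ for all large $M$. Fix an even $M>\max(N,\ \kappa+j,\ \gamma+2j)$ with $L(M)L(M+2j)\neq0$.

For any $\theta\in\mathbb R$, Lemma 2.2 gives a kernel $\varphi=\psi+\eta g$, admissible in $\mathbb R^n$, with $\eta\ne0$ and
$$g(s)=s^M+\theta s^{M+2j}+O(s^{M+2j+1}).$$
Since $P[\psi]=0$, Taylor's formula yields
$$\begin{aligned}
P[\varphi](\varepsilon)&=\eta\sum_rG_r(\varepsilon)\,g(r\varepsilon)+O(\varepsilon^{2M})\\
&=\eta\,\varepsilon^{M+\gamma}\Big(L(M)+\sum_{i=1}^{2j}c_i\varepsilon^i+\theta L(M+2j)\,\varepsilon^{2j}+O(\varepsilon^{2j+1})\Big).
\end{aligned}$$
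The numbers $c_i$ do not depend on $\theta$, on $\eta$, or on the higher terms of $g$. Taking the logarithm of the bracket divided by $L(M)$, we get
$$b_{2j}=\theta\,\frac{L(M+2j)}{L(M)}+\text{constant}.$$
This takes every real value as $\theta$ varies. ∎

**Remark 5.2** (Staying in $\mathcal S$). If the measure $\mu$ in (2.1) has infinite support, as for the Matérn and inverse multiquadric kernels, then $\varphi$ can be taken in $\mathcal S$. In Lemma 2.2 one uses $g(s)=\int_{[0,T]}e^{-as^2}u(a)\,d\mu(a)$ instead, with $T$ large enough for the Gram matrix to be invertible. This is impossible for the Gaussian, since a point mass is determined by its moments of orders $0$, $1$ and $2$.

## 6. Smooth kernels

### 6.1. An eigenvector without a limit

For a $C^\infty$ kernel, the matrix (1.1) has a full asymptotic expansion in powers of $\varepsilon$. The next result shows that this does not make the eigenvectors converge, even in the presence of positive definiteness.

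**Theorem 6.1.** *There is a function $\psi$ such that $\psi(\|x\|)$ is $C^\infty$ and strictly positive definite on $\mathbb R^d$ for every $d$, and a finite node set, with the following property. The matrix $\mathbf K_\psi(\varepsilon)$ has a continuous eigenvalue that is simple for all small $\varepsilon>0$, and every line in a fixed plane is a cluster point of its eigenline as $\varepsilon\to0$.*

We start from a smooth kernel with dependent dilates, and add an oscillating term that vanishes to infinite order at $0$.

### 6.2. Proof of Theorem 6.1

**Step 1: a kernel with a relation.** Let $w$ be the density of $e^Z$, where $Z$ is a centred normal variable of variance $\log4$. Direct substitution gives $a\,w(a)=w(a/4)/2$. The function
$$f_0(t)=\int_0^\infty\frac{w(a)}{1+at}\,da$$
therefore satisfies
$$f_0(t)=1-2t\,f_0(4t),\qquad f_0(t)=1-2t+16t^2+O(t^3).\tag{6.1}$$
Write $Y_i=y_{2^i}$, and let $P$ be the determinant of the $4\times4$ matrix with rows
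$$\big(1,\ 4^i,\ Y_i,\ 4^iY_{i+1}\big),\qquad i=0,1,2,3 .$$
Adding a constant to all the $Y_i$ adds multiples of the first two columns to the last two, so $P$ is balanced of degree two.

At $Y_i=f_0(4^it)$, equation (6.1) says that the first column is the third plus $2t$ times the fourth. Hence $P=0$ there. At the same point,
$$\frac{\partial P}{\partial Y_4}=64\det\big[1,\ 4^i,\ f_0(4^it)\big]_{i=0}^2=64\cdot16\cdot540\;t^2+O(t^3).\tag{6.2}$$

**Step 2: a flat perturbation.** On the plane slit along $(-\infty,0]$, define
$$H(z)=\exp(-z^{1/4}-z^{-1/4})\cos(\log z).$$
This function extends continuously to both sides of the slit, and
$$|H(z)|\le\cosh(\pi)\,\exp\!\big(-(|z|^{1/4}+|z|^{-1/4})/\sqrt2\big).$$
Cauchy's formula on a keyhole contour gives
$$H(z)=\int_0^\infty\frac{h(a)}{z+a}\,da,\qquad h(a)=-\frac1\pi\operatorname{Im}H(-a+i0).$$
Consequently,
$$g(t):=\int_0^\infty\frac{h(a)}{1+at}\,da=E(t)\cos(\log t),\qquad E(t)=t^{-1}\exp(-t^{-1/4}-t^{1/4}).$$

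At both $0$ and $\infty$, the bound on $|h|$ decays faster than the lognormal density. Thus $h/w$ is bounded, and we can fix $\eta>0$ with $w+\eta h>0$. Define
$$\psi(s)=f_0(s^2)+\eta\,g(s^2)=\int_0^\infty\frac{w(a)+\eta h(a)}{1+as^2}\,da .$$
This is a positive mixture of inverse quadratic kernels, so it is strictly positive definite in every dimension. The weight has finite moments of all orders, so $\psi(\|x\|)$ is $C^\infty$. Also $\psi(s)=1-2s^2+o(s^2)$.

**Step 3: rotation.** Put $t=\varepsilon^2$, and expand the quadratic form $P$ around the point $Y_i=f_0(4^it)$. As $t\to0$, the quantities $E(4^it)$ for $i\le3$, and $E(256t)^2$, are all $o\big(t^2E(256t)\big)$. By (6.2), for some constant $C>0$,
$$P[\psi](\varepsilon)=C\,t^2E(256t)\,\big(\cos\vartheta+o(1)\big),\qquad\vartheta=\log(256t).$$

Apply Theorem 4.1 with $\kappa=2$, $P_1=P$, and $P_2$ equal to $P$ with all radii doubled. Up to a positive continuous factor in each coordinate, the point $(P_1[\psi],P_2[\psi])$ is
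$$\big(\cos\vartheta,\ \cos(\vartheta+\log4)\big)+o(1).$$
Since $\sin(\log4)\ne0$, the main term runs round an ellipse centred at the origin. So for small $\varepsilon>0$ the point is never zero, and the eigenvalue $\psi(0)-\psi(R\varepsilon)$ is simple.

The positive factors preserve quadrants, so the point winds round the origin infinitely often as $\varepsilon\to0$. It therefore takes each direction at arbitrarily small values of $\varepsilon$. By (4.1), every line in the span of $v_1,v_2$ is a cluster point of the eigenline. ∎

## 7. Examples in low dimension

The nodes of Theorem 4.1 are the vertices of a simplex. We now show that finite determinacy can also fail in the dimensions most common in applications.

**Theorem 7.1.**

1. *There is a set of twelve nodes in $\mathbb R^2$ on which the kernel $(1-s)_+^2$ is not finitely determined.*
2. *The Gaussian is not finitely determined on $\{0,1,3\}^3\subset\mathbb R^3$.*

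The kernel $(1-s)_+^2$ is admissible in $\mathbb R^2$ [15, Ch. 6], and both kernels satisfy (A).

**Remark 7.2** (The line). Dimension two is the smallest possible. For $d=1$ the blocks of the ASE have size one, except for the last block of a finitely smooth kernel [2, 12]. Up to a scalar, that block is the pseudo-inverse of the penalty matrix of natural splines, whose non-zero eigenvalues are simple [5]. So $\mathbf K_\psi$ has $n$ distinct eigenvalues, and the last paragraph of section 3.2 gives finite determinacy.

### 7.1. A test based on a double eigenvalue

**Lemma 7.3.** *Let $\psi$ be admissible in $\mathbb R^d$ and satisfy (A). Let $V\subset\mathbb R^n$ be invariant under all the $\mathbf E_a$. Suppose that $\mathbf K_\psi(\varepsilon)|_V$ has an analytic eigenvalue $\lambda(\varepsilon)$ of multiplicity exactly two for small $\varepsilon>0$, with limiting eigenspace $U$. Let $\mathbf T_a$ be the traceless part of the compression of $\mathbf E_a$ to $U$. If the $\mathbf T_a$ span the two-dimensional space of traceless symmetric operators on $U$, then $\psi$ is not finitely determined on the node set.*

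*Proof.* Let $\boldsymbol\Pi(\varepsilon)$ be the eigenprojector of $\lambda$ in $V$. The other eigenvalues in $V$ are at distance at least $c\,\varepsilon^\gamma$ from $\lambda$, for some $c>0$ and $\gamma \geq 0$. For even $M>\gamma$, Lemma 2.2 gives an admissible kernel $\varphi=\psi+\eta s^M+O(s^{M+1})$ with $\eta\ne0$. Then
$$\mathbf K_\varphi-\mathbf K_\psi=\eta\,\varepsilon^M\sum_a\rho_a^M\mathbf E_a+O(\varepsilon^{M+1}).$$

Exactly two eigenvalues of $\mathbf K_\varphi|_V$, counted with multiplicity, are of the form $\lambda'=\lambda+O(\varepsilon^M)$. A corresponding analytic unit eigenvector $u$ satisfies $(\mathbf I-\boldsymbol\Pi)u=O(\varepsilon^{M-\gamma})$, so $u(0)\in U$. Moreover,
$$\boldsymbol\Pi(\mathbf K_\varphi-\mathbf K_\psi)u=(\lambda'-\lambda)\boldsymbol\Pi u .$$
Dividing by $\varepsilon^M$ and letting $\varepsilon\to0$ shows that $u(0)$ is an eigenvector of $\mathbf T(M)=\sum_a\rho_a^M\mathbf T_a$. If $\mathbf T(M)\ne0$, the two eigenvalues $\lambda'$ differ at order $\varepsilon^M$. In every case, $\mathbf T(M)$ is a linear combination of limiting eigenprojectors of $\mathbf K_\varphi$, restricted to $V$.

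Suppose that $\psi$ is finitely determined. For large even $M$, the limiting eigenprojectors of all these kernels are diagonal in one basis, and they preserve $V$. Hence the $\mathbf T(M)$ commute with one another. Commuting traceless symmetric $2\times2$ matrices are proportional, so some non-zero linear functional vanishes on $\mathbf T(M)$ for all large even $M$. Since the $\rho_a$ are distinct and positive, a Vandermonde argument shows that it vanishes on every $\mathbf T_a$. This is a contradiction. ∎

### 7.2. Twelve nodes in the plane

Take the nodes $(\pm a_i,\pm h_i)$, $i=1,2,3$, where $(a_1,a_2,a_3)=(3,4,6)$ and the $h_i>0$ are small. Let $V$ be the space of vectors that are odd under both coordinate reflections. It has an orthonormal basis $e_1,e_2,e_3$, with one vector for each rectangle. In this basis, $\mathbf K_\varphi|_V$ has entries
$$\sum_{\sigma,\tau=\pm1}\sigma\tau\,\varphi(\varepsilon d_{ij}^{\sigma\tau}),\qquad d_{ij}^{\sigma\tau}=\sqrt{(a_i-\sigma a_j)^2+(h_i-\tau h_j)^2}.$$
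Near $0$ our kernel is $1-2s+s^2$, and the terms $1$ and $s^2$ cancel in this sum. For small $\varepsilon$ we thus have $\mathbf K_\psi|_V=2\varepsilon\mathbf M$, where $M_{ij}=-\sum\sigma\tau\,d_{ij}^{\sigma\tau}$.

The diagonal entries are
$$M_{ii}=2h_i+2a_i-2\sqrt{a_i^2+h_i^2}=2h_i+O(h_i^2).$$
For $i\ne j$, the entry $M_{ij}$ is analytic near $h=0$ and vanishes when $h_ih_j=0$. So $M_{ij}=h_ih_j\,m_{ij}(h)$ with $m_{ij}$ analytic, and expanding the square roots gives
$$m_{ij}(0)=\frac2{|a_i-a_j|}-\frac2{a_i+a_j}>0 .$$
For $\{i,j,k\}=\{1,2,3\}$, put $w_i=h_i\sqrt{m_{ij}m_{ik}/m_{jk}}$. Then
$$\mathbf M=\operatorname{diag}(M_{ii}-w_i^2)+ww^{\mathsf T}.$$
The map $h\mapsto(M_{ii}-w_i^2)_i$ vanishes at $0$ and has derivative $2\mathbf I$ there. By the inverse function theorem, for small $\ell>0$ it takes the value $(\ell,\ell,\ell)$ at a point with $h_i=\ell/2+O(\ell^2)>0$. We fix these heights. Then $\mathbf M=\ell\mathbf I+ww^{\mathsf T}$ has a double eigenvalue, with eigenspace $U=w^\perp$.

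The differences $|a_i-a_j|$ are $1,2,3$, and all the sums $a_i+a_j$ are at least $6$. For small $\ell$ and $i\neq j$, the distance $d_{ij}^{++}$ therefore occurs only between corresponding corners of rectangles $i$ and $j$. Its matrix $\mathbf E_a$ acts on $V$ as $e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$.

Let $\mathbf S$ be a traceless symmetric operator on $U$ that is orthogonal to all the $\mathbf T_a$, and extend it to $V$ by $\mathbf Sw=0$. By the preceding paragraph, $\mathbf S$ is diagonal. All the $w_i$ are non-zero, so $\mathbf S=0$. Hence the $\mathbf T_a$ span, and Lemma 7.3 proves part 1. ∎

### 7.3. The Gaussian on a grid

On $\{0,1,3\}^3$, the Gaussian matrix is the third tensor power of the Gaussian matrix on $\{0,1,3\}$. By [2], the latter has eigenvalues $\mu_0,\mu_1,\mu_2$ of valuations $0,2,4$, and its limiting eigenvectors are the discrete orthonormal polynomials
$$u_0=\frac{(1,1,1)}{\sqrt3},\qquad u_1=\frac{(-4,-1,5)}{\sqrt{42}},\qquad u_2=\frac{(2,-3,1)}{\sqrt{14}}.$$

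The group $S_3$ permutes the three coordinates and commutes with every $\mathbf E_a$. Let $V$ consist of the vectors that lie in the isotypic component of its two-dimensional irreducible representation and are fixed by the exchange of the first two coordinates.

Tensor products of eigenvectors with indices $\{i,i,i\}$ contribute nothing to $V$. Those with indices $\{i,i,j\}$, $i\ne j$, contribute one dimension, with an eigenvalue of valuation $2(2i+j)\ne6$. Those with indices $\{0,1,2\}$ span the regular representation and contribute two dimensions. So $\mu_0\mu_1\mu_2$, which has valuation $6$, has multiplicity exactly two in $V$. Its limiting eigenspace is $U=V\cap W$, where $W$ is spanned by the six products of $u_0,u_1,u_2$.

For $\pi\in S_3$, let $\mathbf S_\pi$ act on $W$ by replacing each factor $u_i$ with $u_{\pi(i)}$. These operators commute with the permutations of coordinates, and they act on $U$ by the two-dimensional irreducible representation. Define the polynomials
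$$c_{ij}(q)=\sum_{x,x'\in\{0,1,3\}}u_i(x)\,u_j(x')\,q^{(x-x')^2}.$$
By the tensor structure, the compression of $\mathbf I+\sum_aq^{\rho_a^2}\mathbf E_a$ to $W$ is
$$\sum_{\pi\in S_3}\Big(\prod_ic_{i,\pi(i)}(q)\Big)\mathbf S_\pi .$$

The two 3-cycles have the same coefficient, and their sum acts on $U$ as $-\mathbf I$. The transposition fixing $i$ acts as a reflection $\mathbf R_i$, and the only linear relation between these reflections is $\mathbf R_0+\mathbf R_1+\mathbf R_2=0$. Taking traceless parts gives
$$\sum_aq^{\rho_a^2}\,\mathbf T_a=c_{00}c_{12}^2\,\mathbf R_0+c_{11}c_{02}^2\,\mathbf R_1+c_{22}c_{01}^2\,\mathbf R_2 .\tag{7.1}$$

Now $c_{ij}=\delta_{ij}+b_{ij}q+O(q^4)$, where $b_{ij}=u_i(0)u_j(1)+u_i(1)u_j(0)$. Explicitly,
$$(b_{00},b_{11},b_{22})=\Big(\frac23,\ \frac4{21},\ -\frac67\Big),\qquad(b_{12}^2,b_{02}^2,b_{01}^2)=\frac{(150,\ 21,\ 175)}{882}.$$
The coefficients of $q^2$ and $q^3$ in (7.1) are the operators $\mathbf T_a$ for the distances $\sqrt2$ and $\sqrt3$. They equal
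$$\frac{150\,\mathbf R_0+21\,\mathbf R_1+175\,\mathbf R_2}{882}\qquad\text{and}\qquad\frac{100\,\mathbf R_0+4\,\mathbf R_1-150\,\mathbf R_2}{882}.$$
They are linearly independent, because
$$\det\begin{pmatrix}1&1&1\\150&21&175\\100&4&-150\end{pmatrix}=34650\neq0 .$$
Lemma 7.3 proves part 2. ∎

## 8. Conclusion

Theorem 3.1 identifies the kernels in $\mathcal S$ for which a finite expansion can complete the ASE of [12] to a limiting eigenbasis on every node set. They are those with algebraically independent dilates, which excludes the Gaussian, the inverse multiquadric and the half-integer Matérn kernels. Theorem 6.1 shows that an extension of [12] to asymptotic series cannot include the convergence of individual eigenvectors without further assumptions.

Two questions remain open. We do not know whether a completely smooth admissible kernel, such as the Gaussian, can fail to be finitely determined in the plane. We also do not know whether the dimension in part 2 of Theorem 3.1 can be bounded independently of the kernel.
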